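\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dotp}[1]{\langle #1\rangle}
\newcommand{\rms}[1]{\|#1\|_{L^2}}
\newcommand{\xs}{x^\star}
\newcommand{\ux}{\underline{x}}
\newcommand{\tx}{\tilde x}
\newcommand{\tmu}{\tilde\mu}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Instance-optimal stochastic convex optimization:\\
A short proof through the solution map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
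\maketitle

\begin{abstract}
Jiang and Pananjady showed that their variance-reduced method VISOR
attains a finite-sample local minimax lower bound for smooth, strongly
convex stochastic optimization. We give a short, self-contained proof
of both the upper and the lower bound. Both follow from one elementary
lemma on the inverse of the gradient map. The upper bound treats
quadratic and non-quadratic objectives together and needs light tails
only at the minimizer. The lower bound uses a hypercube of instances
and the triangle inequality, with no Bayesian Cram\'er--Rao inequality.
The algorithm and the instance class are unchanged, and the constants
and sample-size requirements improve.
\end{abstract}

\section{Introduction}

Suppose that we wish to locate the minimizer $\xs$ of a smooth and
strongly convex function
\begin{equation}
F(x)=F_{f,P}(x):=\EE_{z\sim P}[f(x,z)],\qquad x\in\RR^d,
\end{equation}
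from $n$ independent draws of $z$. Write $A=\nabla^2F(\xs)$, let $\Sigma$
be the covariance of $\nabla f(\xs,z)$, and put
$\Lambda=A^{-1}\Sigma A^{-1}$. As $n\to\infty$, the benchmark for the
squared Euclidean error is $\trace(\Lambda)/n$~\cite{DR,PJ}.

The main result of Jiang and Pananjady~\cite{JP} is that this benchmark
is correct up to constants once $n$ passes an explicit threshold. It has
two halves: their accelerated algorithm VISOR achieves the rate
\cite[Theorem~5.7, and Theorem~5.4 for quadratics]{JP}, and no estimator
beats it on a small neighborhood of the instance
\cite[Theorem~6.1]{JP}. We reprove both halves from two properties of the
\emph{solution map} $S=(\nabla F)^{-1}$. It is Lipschitz everywhere, and
near the origin it is within $20\%$ of its linearization.

\subsection{Contributions and organization}

\begin{enumerate}
\item \textbf{Upper bound (Theorem~\ref{thm:upper}).}
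The proof in~\cite{JP} inverts an averaged Hessian and estimates truncated
moments of the noise at the current iterate. The tails of that noise
depend on the iterate, which leads to a case analysis and to an extra
term $d\sigma_2^2/\mu^2$ in the sample size. We instead use the Lipschitz
property twice: to move the noise to $\xs$, and to clip it to the region
where $S$ is nearly linear. One exponential moment then suffices, and the
case analysis and the extra term disappear. The accelerated inner loop,
for which \cite{JP} imports a proposition of~\cite{GL}, is handled
directly by a one-step inequality.

\item \textbf{Lower bound (Theorem~\ref{thm:lower}).}
The proof in~\cite{JP} applies the multivariate Bayesian Cram\'er--Rao
inequality~\cite{GiL} to $S$. This requires a smooth prior, its Fisher
information, and perturbation bounds for the Jacobian of $S$. We never
differentiate $S$. We bound the risk for its linearization by testing
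signs, and subtract the linearization error.
\end{enumerate}

Section~\ref{sec:setup} gives the assumptions and the lemma on $S$.
Sections~\ref{sec:alg} and~\ref{sec:upper} contain the upper bound, with
the inner-loop calculation placed in the appendix.
Section~\ref{sec:lower} contains the lower bound and depends only on
Section~\ref{sec:setup}. No proof relies on a cited result.

\subsection{Related work}

\paragraph{Variance reduction and acceleration.}
VISOR, its parameter choices, and the division of the error into a
statistical part and an inner-loop part are taken from~\cite{JP}; the
method descends from SVRG~\cite{JZ}. Moving the noise to $\xs$ by Lipschitz
stability is an idea from Khamaru~\cite[Section~5.2]{Kh}. His analysis
concerns an unaccelerated method with uniformly Lipschitz sample
gradients, and its finite-sample bound is stated in terms of the solution
of a randomly tilted problem. Our clipping step converts that quantity to
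$\trace(\Lambda)/n$. Averaging a moment generating function over
directions, as we do there, is the classical method of mixtures
(see~\cite{PLS}). The accelerated calculation is a one-step form of the
argument of Ghadimi and Lan~\cite{GL}, in the Lyapunov style
of~\cite{WRJ}. As in~\cite{JP}, spare strong convexity absorbs the
multiplicative noise.

\paragraph{Local lower bounds.}
Linear tilts of the objective appear in~\cite{DR,ZCDL}, and we use the
Gaussian tilt family of~\cite{JP}. The hypercube argument is
Assouad's~\cite{As}; see~\cite{CLD} for an earlier use in stochastic
optimization. Lemma~\ref{lem:S} is a standard kind of quantitative inverse
function estimate, and its second part is close
to~\cite[Lemma~D.5]{JP}. Our contribution is to show that these
elementary tools give the finite-sample theorems in full.

\subsection{Notation}

We write $\dotp{\cdot,\cdot}$ for the dot product,
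$\|x\|=\dotp{x,Qx}^{1/2}$ for a norm with $Q\succ0$, and $\|\cdot\|_*$ for
its dual. Matrices carry the operator norm induced by $\|\cdot\|$. For a
random vector, $\rms{X}=(\EE\|X\|^2)^{1/2}$. Finally, $s_+=\max\{s,0\}$.

\section{Formal setup and the solution map}\label{sec:setup}

The first two assumptions are those of~\cite{JP}.

\begin{assumption}\label{as:F}
$F$ is twice differentiable, $\mu$-strongly convex and $L$-smooth for
$\|\cdot\|$, where $L\ge\mu>0$. For some $L_H\ge0$ and all $x,x'$,
\[
\|A^{-1}(\nabla^2F(x)-\nabla^2F(x'))\|\le L_H\|x-x'\|.
\]
\end{assumption}

\begin{assumption}\label{as:noise}
The noise $\xi(x,z):=\nabla f(x,z)-\nabla F(x)$ is centered and square
integrable, and $\EE\|\xi(x,z)-\xi(x',z)\|_*^2\le\zeta^2\|x-x'\|^2$ for
all $x,x'$.
\end{assumption}

For non-quadratic $F$, \cite{JP} also asks that $\xi(x,z)$ be
sub-exponential with parameters
$(\sigma_1^2+\sigma_2^2\|x-\xs\|^2,\ \sigma_1+\sigma_2\|x-\xs\|)$ at every
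$x$. We keep only the case $x=\xs$.

\begin{assumption}\label{as:tail}
If $L_H>0$, then $\EE e^{\dotp{v,\xi(\xs,z)}}\le e^{\sigma_1^2\|v\|^2/2}$
whenever $\sigma_1\|v\|\le1$.
\end{assumption}

Let $V:=\EE\|A^{-1}\nabla f(\xs,z)\|^2$, which is $\trace(\Lambda)$ in the
Euclidean norm, and let $\omega:=\min_{\|v\|=1}\|Av\|_*$. Define
\begin{equation}\label{eq:nH}
M:=\max\Big\{\frac{1024L_H^2\sigma_1^2}{\omega^2},
\frac{128L_H\sigma_1}{\omega}\Big\},\qquad
n_H:=M\max\Big\{d,\ \log M,\ \log\frac{4\omega^2}{\mu^2L_H^2V}\Big\},
\end{equation}
with $n_H:=0$ if $L_H=0$ or $V=0$.

Replacing $f$ by $f(Q^{-1/2}\,\cdot\,,z)$ multiplies points by $Q^{1/2}$
and gradients by $Q^{-1/2}$. This makes both norms Euclidean, preserves
$\mu,L,L_H,\zeta,\sigma_1,\omega$ and $V$, and commutes with the algorithms
below. \emph{In all proofs we therefore take $Q=I$}, so that
$\omega=\lambda_{\min}(A)$.

Let $S(a)$ be the minimizer of $F(x)-\dotp{a,x}$. Thus
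$\nabla F(S(a))=a$ and $S(0)=\xs$.

\begin{lemma}\label{lem:S}
Under Assumption~\ref{as:F}:
\begin{enumerate}
\item[(a)] $\|S(a)-S(b)\|\le\|a-b\|_*/\mu$ for all $a,b$;
\item[(b)] if $L_H\|A^{-1}a\|\le\frac14$, then
$\|S(a)-\xs-A^{-1}a\|\le\frac15\|A^{-1}a\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Strong convexity gives $\mu\|S(a)-S(b)\|^2\le\dotp{a-b,S(a)-S(b)}$, hence
(a). For (b), let $\rho_t=\|S(ta)-\xs\|$ for $t\in[0,1]$. Taylor's formula
for $A^{-1}\nabla F$ at $\xs$ gives
\[
\Delta_t:=\|S(ta)-\xs-tA^{-1}a\|\le\tfrac12L_H\rho_t^2 .
\]
Hence $L_H\rho_t\le\frac14+\frac12(L_H\rho_t)^2$, which rules out
$L_H\rho_t=\frac13$. Since $\rho_t$ is continuous and $\rho_0=0$, we get
$L_H\rho_1<\frac13$. Therefore
$\Delta_1\le\rho_1/6\le(\|A^{-1}a\|+\Delta_1)/6$, which is (b).
\end{proof}

\section{The VISOR framework and its inner loops}\label{sec:alg}

VISOR~\cite[Algorithm~1]{JP} starts from $\widehat x_0$ and runs $K$
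epochs. Epoch $k$ sets $\tx=\widehat x_{k-1}$, draws a fresh batch
$z_1,\dots,z_{N_k}$, and forms the gradient oracle
\[
\nabla g(x,z)=\nabla f(x,z)-\nabla f(\tx,z)
+\frac1{N_k}\sum_{i=1}^{N_k}\nabla f(\tx,z_i).
\]
An inner loop started at $\tx$ calls this oracle on fresh samples and
returns $\widehat x_k$.

Put $\bar\xi(x)=N_k^{-1}\sum_i\xi(x,z_i)$. Given $\tx$ and the batch, the
oracle is unbiased for the gradient of
$G(x)=F(x)+\dotp{\bar\xi(\tx),x}$, and Assumption~\ref{as:noise} gives
\begin{equation}\label{eq:var}
\EE_z\|\nabla g(x,z)-\nabla G(x)\|_*^2\le\zeta^2\|x-\tx\|^2 .
\end{equation}
The inner loop thus aims at the minimizer $\ux=S(-\bar\xi(\tx))$ of $G$.

\subsection{The target of an epoch}

\begin{lemma}\label{lem:epoch}
Under Assumptions~\ref{as:F}--\ref{as:tail}, if $N_k\ge n_H$, then
\[
\rms{\ux-\xs}\le\frac{\zeta}{\mu\sqrt{N_k}}\rms{\tx-\xs}
+\frac54\sqrt{\frac V{N_k}} .
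\]
\end{lemma}

\begin{proof}
Write $n=N_k$ and $a=-\bar\xi(\xs)$, so that $\rms{A^{-1}a}=\sqrt{V/n}$.
The batch is independent of $\tx$, so Lemma~\ref{lem:S}(a) and
Assumption~\ref{as:noise} give
\[
\rms{\ux-S(a)}\le\frac1\mu\rms{\bar\xi(\tx)-\bar\xi(\xs)}
\le\frac{\zeta}{\mu\sqrt n}\rms{\tx-\xs}.
\]
It remains to show that $\rms{S(a)-\xs}\le\frac54\sqrt{V/n}$. If $L_H=0$
or $V=0$, this is immediate from Lemma~\ref{lem:S}(b).

Otherwise, let $R=\omega/(4L_H)$ and clip $a$ to
$a'=a\min\{1,R/\|a\|\}$. Part (b) applies to $a'$, and part (a) bounds
$S(a)-S(a')$. Hence
\begin{equation}\label{eq:clip}
\|S(a)-\xs\|\le\frac65\|A^{-1}a\|+\frac1\mu(\|a\|-R)_+ .
\end{equation}
To bound the last term, let $q=n/M$. By~\eqref{eq:nH},
\[
M=\max\Big\{\frac{64\sigma_1^2}{R^2},\frac{32\sigma_1}R\Big\},\qquad
q\ge d,\qquad
e^{3q}\ge q\cdot M\cdot\frac{64R^2}{\mu^2V}=\frac{64nR^2}{\mu^2V}.
\]
If $\|v\|\le16q/R$, then $\sigma_1\|v\|\le n$, so Assumption~\ref{as:tail}
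and independence give
$\EE e^{\dotp{v,a}}\le e^{\sigma_1^2\|v\|^2/(2n)}\le e^{2q}$. Average this
over $v$ uniform in that ball. We have $\dotp{v,a}\ge8q\|a\|/R$ on the
sub-ball of radius $4q/R$ centered at $(12q/R)\,a/\|a\|$, whose relative
volume is $4^{-d}$. Consequently
$\EE e^{8q\|a\|/R}\le4^de^{2q}\le e^{4q}$. Applying
$16s_+^2\le e^{8qs}$ with $s=\|a\|/R-1$ yields
\[
\EE(\|a\|-R)_+^2\le\frac{R^2}{16}e^{-4q}\le\frac{\mu^2V}{1024\,n}.
\]
Now take $L^2$ norms in~\eqref{eq:clip} and use
$\frac65+\frac1{32}<\frac54$.
\end{proof}

\subsection{The inner-loop subroutines}

We recall the two subroutines of~\cite[Algorithms~2 and~3]{JP}, with their
parameters.

\paragraph{SGD.}
Take $0<\eta\le\min\{\frac1{2L},\frac\mu{256\zeta^2}\}$ and
$T\ge128/(\eta\mu)$. From $x_0=\tx$, iterate
\[
x_{t+1}=\argmin_x\big\{\eta\dotp{\nabla g(x_t,z),x}
+\tfrac12\|x-x_t\|^2\big\}
\]
with a fresh $z$ at each step. Return the mean of $x_1,\dots,x_{T+1}$.

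\paragraph{ASGD.}
Take $T\ge16\sqrt{L/\mu}$, $\tmu=\mu/2$, $\nu\in[\tmu,\mu]$, positive
integers $m_t\ge256\zeta^2t/(\mu L)$, and
\[
\alpha_t=\frac2{t+1},\qquad\gamma_t=\frac{8L}{t(t+1)},\qquad
c_t=\tmu+\gamma_t,\qquad b_t=c_t-\alpha_t\tmu .
\]
From $x_0=y_0=\tx$, iterate
\begin{align*}
r_t&=\frac{(1-\alpha_t)c_t\,y_{t-1}+\alpha_tb_t\,x_{t-1}}
{c_t-\alpha_t^2\tmu},\\
x_t&=\argmin_x\Big\{\alpha_t\dotp{g_t,x}+\frac{\alpha_t\nu}2\|x-r_t\|^2
+\frac{b_t}2\|x-x_{t-1}\|^2\Big\},\\
y_t&=(1-\alpha_t)y_{t-1}+\alpha_tx_t,
\end{align*}
where $g_t$ is the mean of $\nabla g(r_t,z)$ over $m_t$ fresh samples.
Return $y_T$. The algorithm displayed in~\cite{JP} has $\nu=\mu$, while its
analysis there uses $\nu=\tmu$; we cover both.

\begin{proposition}\label{prop:inner}
Under Assumptions~\ref{as:F} and~\ref{as:noise}, either subroutine
satisfies $\rms{\widehat x_k-\ux}\le\frac15\rms{\tx-\ux}$.
\end{proposition}

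The proof is in Appendix~\ref{app:inner}.

\section{Instance-dependent guarantee for the full algorithm}
\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:F}--\ref{as:tail} hold and let $N>0$. Run VISOR
with either subroutine and with
$N_k\ge\max\{25\zeta^2/\mu^2,\ (3/4)^{K+1-k}N,\ n_H\}$. Then
\[
\EE\|\widehat x_K-\xs\|^2\le2^{-K}\|\widehat x_0-\xs\|^2+\frac{18V}N .
\]
\end{theorem}

\begin{proof}
Let $e_k=\rms{\widehat x_k-\xs}$, and let $p_k=\rms{\ux-\xs}$ in epoch
$k$. Lemma~\ref{lem:epoch} gives
$p_k\le\frac15e_{k-1}+\frac54\sqrt{V/N_k}$. By
Proposition~\ref{prop:inner} and the triangle inequality,
\[
e_k\le\tfrac15(e_{k-1}+p_k)+p_k\le\tfrac12e_{k-1}+\tfrac32\sqrt{V/N_k}.
\]
Thus $e_k^2\le\frac12e_{k-1}^2+\frac92V/N_k$. Iterate, using
$\sum_{k=1}^K2^{k-K}/N_k\le\frac4{3N}\sum_{j\ge0}(2/3)^j=4/N$.
\end{proof}

Theorem~5.7 of~\cite{JP} asserts this bound with $84$ in place of $18$, for
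ASGD with $T=\lceil32\sqrt{L/\mu}\,\rceil$ and
\[
N_k\ge\max\big\{128(\zeta^2+d\sigma_2^2)/\mu^2,\ (3/4)^{K+1-k}N,\
C_H\big\}.
\]
There $C_H$ exceeds both $M\max\{d,\log\frac{4\omega^2}{\mu^2L_H^2V}\}$ and
$2\lceil M\rceil(\log M+1)$.\footnote{Inside the logarithm,
\cite[Theorem~5.7]{JP} writes $\trace(\Lambda)$, the Euclidean value of
$V$. For other norms we read this as $V$, as in~\cite[Lemma~4.3]{JP}, from
which that theorem is derived.}
So $C_H\ge n_H$, and that theorem follows from ours. Taking $L_H=0$ also
gives~\cite[Theorems~5.2 and~5.4]{JP}, which have $32$ and $20$ in place of
$25$ and $18$.

\begin{corollary}\label{cor:budget}
Let Assumptions~\ref{as:F}--\ref{as:tail} hold with $V>0$, and set
$K=\lceil\log_2(2+n\|\widehat x_0-\xs\|^2/V)\rceil$. There is a universal
constant $C$ such that, if $n\ge CK(\sqrt{L/\mu}+\zeta^2/\mu^2+n_H)$, then
VISOR with ASGD achieves $\EE\|\widehat x_K-\xs\|^2\le109V/n$ with at most
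$n$ samples.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $N=n/6$ and the smallest allowed
$T,m_t,N_k$. Each inner loop uses
$\sum_tm_t=O(\sqrt{L/\mu}+\zeta^2/\mu^2)$ samples, and
$\sum_kN_k\le n/2+K(25\zeta^2/\mu^2+n_H+1)$.
\end{proof}

\section{The local lower bound}\label{sec:lower}

In this section the norm is Euclidean. Fix $F$ and $\Sigma\succeq0$, and
put $\Lambda=A^{-1}\Sigma A^{-1}$ and $r=\sqrt{\trace(\Lambda)/n}$. As
in~\cite{JP}, the class $\mathcal N(n,F,\Sigma)$ consists of the pairs
$(f,P)$ with
\[
\nabla^2F_{f,P}\equiv\nabla^2F,\qquad
\|\xs(F_{f,P})-\xs\|\le2r,\qquad
\nabla f(\xs(F_{f,P}),z)\sim N(0,\Sigma)\ \text{ for }z\sim P,
\]
where $\xs(F_{f,P})$ minimizes $F_{f,P}$ and $\xs$ minimizes $F$. An
estimator may depend on $f$ and, measurably, on $n$ independent samples
from $P$.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{as:F}, if $n\ge16L_H^2\trace(\Lambda)$, then
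\[
\inf_{\widehat x_n}\ \sup_{(f,P)\in\mathcal N(n,F,\Sigma)}
\EE\|\widehat x_n-\xs(F_{f,P})\|^2\ge\frac{\trace(\Lambda)}{8n}.
\]
\end{theorem}

\begin{proof}
Let $v_1,\dots,v_d$ be an orthonormal eigenbasis of $\Lambda$, with
eigenvalues $\lambda_j$, and put $s_j=\sqrt{\lambda_j/n}$. For signs
$\varepsilon\in\{\pm1\}^d$, take
\[
\theta=\sum_j\varepsilon_js_jv_j,\qquad f(x,z)=F(x)-\dotp{z,x},\qquad
P=N(A\theta,\Sigma).
\]
This instance has minimizer $S(A\theta)$, where the sample gradient is
$A\theta-z\sim N(0,\Sigma)$. Since $\|\theta\|=r$ and $L_Hr\le\frac14$,
Lemma~\ref{lem:S}(b) gives
\begin{equation}\label{eq:lin}
\|S(A\theta)-\xs-\theta\|\le r/5 .
\end{equation}
So all these instances lie in $\mathcal N(n,F,\Sigma)$, and they share the
same $f$.

Draw $\varepsilon$ uniformly and let $u_j=\dotp{v_j,\widehat x_n-\xs}$. Fix
$j$ with $\lambda_j>0$ and condition on the other signs. Let $p_\pm$ be the
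densities of the data given $\varepsilon_j=\pm1$, with respect to a common
measure. The variables
$\dotp{v_l,A^{-1}z_i}\sim N(\varepsilon_ls_l,\lambda_l)$ determine the data
and are independent given $\varepsilon$. Only those with $l=j$ involve
$\varepsilon_j$. Divided by $\sqrt{\lambda_j}$, they form a
$N(\varepsilon_jh,I_n)$ vector, where $h=(1,\dots,1)/\sqrt n$ has unit
length. Hence $\int\min\{p_+,p_-\}=\Pr(|N(0,1)|>1)>0.31$, and
\[
\frac12\int(u_j-s_j)^2p_++\frac12\int(u_j+s_j)^2p_-
\ge s_j^2\int\min\{p_+,p_-\}\ge0.31\,s_j^2 .
\]
Averaging over the other signs and summing over $j$ gives
$\rms{\widehat x_n-\xs-\theta}^2\ge0.31\,r^2$. By~\eqref{eq:lin},
\[
\rms{\widehat x_n-S(A\theta)}\ge(\sqrt{0.31}-0.2)\,r\ge r/\sqrt8 .
\]
The largest risk over $\varepsilon$ is at least the average risk.
\end{proof}

This contains~\cite[Theorem~6.1]{JP}, which assumes $\Sigma\succ0$ and
$n\ge64L_H^2\trace(\Lambda)$ and has $4(\pi^2+1)$ in place of $8$. The case
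$L_H=0$ gives the lower bound in~\cite[Proposition~3.1]{JP}.

\section{Discussion}

Corollary~\ref{cor:budget} and Theorem~\ref{thm:lower} together recover the
instance-optimality result of~\cite{JP}. The Lipschitz condition on the
Hessian enters only through Lemma~\ref{lem:S}(b), and light tails enter
only through the last term of~\eqref{eq:clip}. Jiang and Pananjady regarded
the term $d\sigma_2^2/\mu^2$ as an artifact of their analysis, and
Theorem~\ref{thm:upper} confirms this. We have not revisited their
counterexamples for other algorithms or their results on the necessity of
the thresholds. The gap they point out between $n_H$ and
$L_H^2\trace(\Lambda)$ is also not addressed here.

\appendix
\section{Proof of Proposition~\ref{prop:inner}}\label{app:inner}

Condition on $\tx$ and the batch, and translate so that $\ux=0$ and
$G(0)=0$. It suffices to show that
$\EE\|\widehat x_k\|^2\le\|\tx\|^2/25$. By~\eqref{eq:var}, one oracle call
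at $x$ has variance at most $2\zeta^2(\|x\|^2+\|\tx\|^2)$.

\subsection{SGD}

The map $x\mapsto x-\eta\nabla G(x)$ fixes $0$ and is
$(1-\eta\mu)$-Lipschitz. Since $\eta\mu\le\frac12$ and
$2\eta^2\zeta^2\le\eta\mu/128$,
\[
\EE\|x_{t+1}\|^2
\le(1-\eta\mu)^2\EE\|x_t\|^2+\frac{\eta\mu}{128}(\EE\|x_t\|^2+\|\tx\|^2)
\le(1-\eta\mu)\EE\|x_t\|^2+\frac{\eta\mu}{128}\|\tx\|^2 .
\]
Thus $\EE\|x_t\|^2\le((1-\eta\mu)^t+\frac1{128})\|\tx\|^2$. By convexity,
$\EE\|\widehat x_k\|^2\le(\frac1{\eta\mu T}+\frac1{128})\|\tx\|^2
\le\|\tx\|^2/64$. \qed

\subsection{ASGD}

We track $\Phi_t=G(y_t)+\frac{c_t}2\|x_t\|^2$. Fix $t$ and drop this index
from $\alpha,b,c,r$. Put
\[
w=\frac{\alpha\tmu\,r+b\,x_{t-1}}c,\qquad
\beta=\alpha(\nu-\tmu)\in\Big[0,\frac{\alpha\mu}2\Big],\qquad
\delta=g_t-\nabla G(r).
\]
The definition of $r$ says that $r=(1-\alpha)y_{t-1}+\alpha w$, so
$y_t-r=\alpha(x_t-w)$. Also $L\alpha^2\le\gamma_t/2\le c/2$. The affine
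function $\ell(x)=G(r)+\dotp{\nabla G(r),x-r}$ satisfies $\ell\le G$ and
$\ell(0)\le-\frac\mu2\|r\|^2$. Smoothness therefore gives
\begin{align}
G(y_t)&\le(1-\alpha)\ell(y_{t-1})+\alpha\ell(x_t)+\frac c4\|x_t-w\|^2
\notag\\
&\le(1-\alpha)G(y_{t-1})-\frac{\alpha\mu}2\|r\|^2
+\alpha\dotp{\nabla G(r),x_t}+\frac c4\|x_t-w\|^2. \label{eq:smooth}
\end{align}
Next, $x_t$ minimizes the quadratic
$\phi(x)=\alpha\dotp{g_t,x}+\frac c2\|x-w\|^2+\frac\beta2\|x-r\|^2$, so
$\phi(x_t)+\frac{c+\beta}2\|x_t\|^2=\phi(0)$. Using
$\|x_t-r\|^2+\|x_t\|^2\ge\frac12\|r\|^2$, and then convexity of
$\|\cdot\|^2$, we obtain
\begin{equation}\label{eq:prox}
\alpha\dotp{g_t,x_t}+\frac c2\|x_t-w\|^2+\frac c2\|x_t\|^2
\le\frac c2\|w\|^2+\frac\beta4\|r\|^2
\le\frac b2\|x_{t-1}\|^2+\frac{3\alpha\mu}8\|r\|^2 .
\end{equation}
Add~\eqref{eq:smooth} and~\eqref{eq:prox}, and use
$-\alpha\dotp{\delta,x_t-w}-\frac c4\|x_t-w\|^2
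\le\frac{\alpha^2}c\|\delta\|^2$:
\[
\Phi_t\le(1-\alpha)G(y_{t-1})+\frac b2\|x_{t-1}\|^2
-\frac{\alpha\mu}8\|r\|^2-\alpha\dotp{\delta,w}
+\frac{\alpha^2}c\|\delta\|^2 .
\]
Given the past, $\dotp{\delta,w}$ has mean zero. Since
$\alpha^2/c\le\alpha^2/\gamma_t=\alpha t/(4L)$, the choice of $m_t$ bounds
the conditional mean of the last term by
$\frac{\alpha\mu}{512}(\|r\|^2+\|\tx\|^2)$. Hence
\[
\EE\Phi_t\le
\EE\Big[(1-\alpha_t)G(y_{t-1})+\frac{b_t}2\|x_{t-1}\|^2\Big]
+\frac{\alpha_t\mu}{512}\|\tx\|^2 .
\]
For $t=1$ the bracket is $\frac{\gamma_1}2\|\tx\|^2$. For $t\ge2$ it is
$(1-\alpha_t)\Phi_{t-1}$, because $\gamma_t=(1-\alpha_t)\gamma_{t-1}$. By
induction, $\EE\Phi_t\le(\frac{\gamma_t}2+\frac\mu{512})\|\tx\|^2$.
Finally, $\Phi_T\ge\frac\mu2\|y_T\|^2$ and $\gamma_T\le\mu/32$, so
$\EE\|y_T\|^2\le\frac9{256}\|\tx\|^2\le\|\tx\|^2/25$. \qed

\end{document}
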